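\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\vspace{0.5em}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Slowdown Tails for Heavy-Tailed Jobs in Non-Preemptive Master-Worker Clusters with Redundancy and Relaunch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Master-Worker clusters mitigate stragglers with coded redundancy and task relaunch, and their schedulers are judged by job slowdown. We determine how light the slowdown tail can be made. Jobs arrive as a Poisson process and have a bounded number of tasks. Their minimum service times are known and have a power-law tail of index $\beta>1$. No task of an unfinished job may be canceled before its minimum service time has passed.

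At every sustainable load outside a countable critical set, the fraction of jobs with slowdown above $x$ can be made $O(x^{-\Gamma_m})$, and no scheduler makes it $o(x^{-\Gamma_m})$. Here $m$ is the number of spare task slots, and $\Gamma_m\sim 4(\beta-1)m^2/\pi^2$ is the Perron eigenvalue of an explicit $m\times m$ matrix. The optimal policy relaunches stragglers and makes large jobs wait while slots are idle. First-in first-out schedulers have exponent at most $(\beta-1)m$. Under Pareto runtime variability of index $\alpha>1$, schedulers without relaunch have exponent at most $\alpha(m-1)+\beta$. Under the same variability, we find the best exponent of up-front coding to within an additive one. At a fixed arrival rate on $c$ slots, it is of order $c^{2/3}$ and is reached with order $c^{2/3}$ parity tasks per job.
\end{abstract}

\section{Introduction}
A job that is split into tasks is delayed whenever one of them straggles \cite{DB}. A scheduler can launch redundant tasks, or cancel and relaunch the slow ones \cite{AS2}. In a shared cluster, either remedy changes the resources left for other jobs. A standard measure of the outcome is \emph{slowdown}, the time a job spends in the system divided by its minimum service time.

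Akta\c{s} and Soljanin \cite{AS} asked when, for which jobs, and in what amount a Master-Worker cluster should use redundancy to keep slowdowns low. Reinforcement learning led them to a first-in first-out (FIFO) policy that codes only small jobs, which they tuned with an $M/G/c$ approximation. They explained the learned behavior by heavy tails: a large job that holds many slots delays a long run of small ones. Their study leaves open how good the slowdown distribution can be, and which scheduler achieves it.

Rigorous results on straggler mitigation mostly concern means and stability. Zubeldia \cite{Zub} minimizes mean delay under coding as the cluster grows, and Anselmi and Walton \cite{AW} optimize the stability region under relaunch. For heavy-tailed tails, the closest results concern single-task jobs. In a FIFO multi-server queue with non-integer load, long waits arise when large jobs block the $m$ spare servers, and the waiting time has tail exponent $(\beta-1)m$ \cite{SV,FK}. On one server, no non-preemptive order avoids such blocking \cite{Ana}. Recent work optimizes the response time tail on several servers, using preemption \cite{Split,Dyna}. The exponent of that tail cannot exceed $\beta$, because a job's own size bounds its response time from below. Slowdown has no such ceiling. We are not aware of a published result on its optimal tail, even for the non-preemptive $M/G/c$ queue.

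This paper finds the optimal slowdown tail in a cluster of any finite size. We keep the workload of \cite{AS}: Poisson arrivals, a bounded number of tasks per job, known minimum service times with a power-law tail, and independent straggling. The scheduler may reorder, idle, code and relaunch adaptively, but it may not evict a task that is not yet overdue. We exclude a countable set of critical arrival rates. Under these assumptions, the optimal exponent $\Gamma_m$ grows \emph{quadratically} with the spare capacity $m$ (Theorems~\ref{th:conv} and~\ref{th:ach}). The same formula holds when all tasks of a job must start together, as in \cite{AS}, with $m$ counted in blocks of slots.

The optimal policy sets aside $m-1$ lanes. A large job of size $b$ waits at lane $i$ for at most $b^{\theta_i}$ and then moves on to the next. A large job can therefore reach the slots of the small jobs only behind a chain of ever larger jobs, and such chains are very rare. Separating jobs by size goes back to \cite{SITA,TAGS}, and geometrically spaced machine loads appear in worst-case online scheduling \cite{SS}. Here the spacing is by powers, which are read off a Perron eigenvector.

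We also find the optimal exponent when only one slowdown target matters (Theorem~\ref{th:slo}). We then show that FIFO order limits the exponent to linear growth, and that under Pareto variability so does giving up relaunch (Theorem~\ref{th:lin}). Finally, under Pareto variability, we determine to within one the best exponent when redundancy is fixed at the start of each job (Theorem~\ref{th:code}).

\section{System Model}
\noindent\textbf{System architecture and job arrivals:}
The cluster has $c$ identical slots, each running one task at a time ($c=NC$ in \cite{AS}). It starts empty, and jobs arrive as a Poisson process of rate $\lambda$. A job has $K\in\{1,\dots,k_{\max}\}$ tasks with a common minimum service time $B\ge1$, which we call its \emph{size}. The variables $K$ and $B$ are independent, are i.i.d.\ across jobs, and are revealed on arrival. A job is \emph{wide} if $K=k_{\max}$, which has positive probability. We assume that $b^{\beta}\Pr\{B>b\}$ tends to a positive finite limit for some $\beta>1$, as for a Pareto law. We write $a=\beta-1$.

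\head{Runtime variability:}
Each launch of a task takes time $BS$ \cite{SX}. The straggling factors $S\in[1,\infty)$ are i.i.d.\ across launches, independent of everything else, and unknown in advance. Their law is arbitrary unless stated otherwise. Coding is ideal: a job completes when any $K$ of its launched tasks have finished, and its other tasks are then removed.

\head{Scheduling:}
A policy may use the whole observed past and private randomness. We consider three execution modes, each with a \emph{width} $\nu$.
\begin{itemize}
\item \emph{Free} ($\nu=1$). Tasks may be launched on idle slots at any time. A task may be canceled once it has run for time $B$.
\item \emph{Gang} ($\nu=k_{\max}$). The same, except that a job must start by launching at least $K$ tasks at once.
\item \emph{Coded-$p$} ($\nu=k_{\max}+p$, $p\ge0$). A job starts by launching at least $K+p$ tasks at once. Nothing is launched later or canceled before the job completes. In this mode we assume $\Pr\{S>y\}=y^{-\alpha}$ for $y\ge1$, with $\alpha>1$.
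\end{itemize}
Free contains the other modes. The relaunch policy of \cite{AS} is Gang, and its redundancy policies, including the learned ones, are Coded-$0$. In every mode, a wide job that starts at time $\sigma$ holds at least $\nu$ slots throughout $[\sigma,\sigma+B)$.

\head{Solo execution:}
Any job can be run by itself on $\nu$ slots. In Free mode we run its tasks one after another, and in Gang mode side by side. In both, a task is relaunched in place whenever it has run unfinished for time $wB$, where $w$ is a constant with $\Pr\{S\le w\}>0$. In Coded-$p$ mode we launch exactly $K+p$ tasks. Solo execution takes time $X=BY$, with $Y\ge1$ independent of $B$. In Free and Gang mode all moments of $Y$ are finite, since each task needs a geometric number of attempts. In Coded-$p$ mode, $Y$ is the $K$th smallest of the job's first $K+p$ factors, so its moments of order below $\alpha(p+1)$ are finite.

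A partial schedule on at least $\nu$ slots can always be \emph{cleaned up} in additional time at most
\begin{equation}\label{eq:clean}
\sum_{j\text{ unfinished}}B_j(1+Y_j).
\end{equation}
In Free and Gang mode, cancel the running tasks as soon as allowed, and run the unfinished jobs solo, one at a time, with fresh factors. In Coded-$p$ mode, let the started jobs run out, and then run the others solo.

\head{Performance metric:}
A job that never completes has infinite slowdown. The slowdown tail of a policy is
\[
G(x)=\limsup_{\tau\to\infty}\frac{1}{\lambda\tau}\,\E\,\#\{\text{jobs that arrive in }[0,\tau]\text{ and have slowdown}>x\}.
\]
The policy is \emph{stable} if $G(x)\to0$. Its mean slowdown is the same limit with the count replaced by the sum of the slowdowns.

\head{Spare capacity:}
Take the jobs that arrive in an interval of length $\Delta$ and make them all available at once. Let $M_n(\Delta)$ be the infimum of the expected time to complete them on $n$ slots in the given mode. The \emph{load} on $n$ slots is
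\[
\rho(n)=\inf_{\Delta>0}M_n(\Delta)/\Delta .
\]
It is infinite for $n<\nu$ and proportional to $\lambda$ otherwise. \emph{Throughout, we assume $\rho(n)\ne1$ for all $n$ in the modes considered.} This excludes countably many values of $\lambda$. The spare capacity is
\[
m=\min\{j\ge0:\ \rho(c-j\nu)>1\}.
\]
To evaluate it, let $\kappa=\inf_w\E[\min(S,w)]/\Pr\{S\le w\}$ be the optimal restart cost of \cite{LSZ}, and let $\rho_*=\lambda\kappa\E[K]\E[B]$.

\begin{lemma}\label{le:load}
In Free and Gang mode, $\rho_*/n\le\rho(n)\le\rho_*/(n-\nu+1)$ for $n\ge\nu$. Hence, if $\rho(c)<1$, then $m=c-\lfloor\rho_*\rfloor$ in Free mode, and $|m-(c-\rho_*)/k_{\max}|\le1$ in Gang mode.
\end{lemma}
\begin{proof}
Consider the $\ell$th launch of a job, and condition on everything except its factor $S$. This determines whether the launch occurs, and the age $wB\le\infty$ at which it would be removed if unfinished. The launch uses slot time $B\min(S,w)$ and finishes only if $S\le w$. Its expected slot time is thus at least $\kappa B$ times its probability of finishing. Summing over launches gives $nM_n(\Delta)\ge\rho_*\Delta$.

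For the upper bound, start a solo execution whenever $\nu$ slots are idle. At least $n-\nu+1$ slots are busy until the last start. The expected total slot time is arbitrarily close to $\rho_*\Delta$ for a suitable $w$. The time after the last start is at most $\max_jX_j$, whose mean is $o(\Delta)$.
\end{proof}

\head{Notation and tools for analysis:}
We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that does not depend on the variables $t,v,x,y,z$. We use the Mecke formula \cite{LP}: the expected number of jobs with a property equals the integral, against $\lambda\,du$, of the probability that an independent job added at time $u$ has the property.

Let $\Gamma_0=0$. For $m\ge1$, let $\Gamma_m$ be the Perron eigenvalue of the positive matrix
\begin{equation}\label{eq:matrix}
A_{ij}=(\beta-1)\min(i,j)+\beta\,\one\{j<i\},\qquad 1\le i,j\le m .
\end{equation}
List the entries of its positive eigenvector in reverse order as $s_1,\dots,s_m$. Put $s_{m+1}=0$ and $\bar s_i=s_1+\dots+s_i$. Subtracting consecutive rows of the eigenvalue equation gives
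\begin{equation}\label{eq:eig}
\Gamma_m(s_i-s_{i+1})=a\bar s_i+\beta s_{i+1},\qquad 1\le i\le m .
\end{equation}
In particular, $s_1>\dots>s_m>0$.

\begin{lemma}\label{le:gamma}
For $m\ge1$,
\[
0\le\Gamma_m-\frac{\beta-1}{4\sin^2\!\big(\pi/(4m+2)\big)}\le\beta(m-1),
\]
so $\Gamma_m=4(\beta-1)m^2/\pi^2+O(m)$. Moreover, $\Gamma_m>1$ if $(1+\beta)^m>1+\beta/a$, and $\Gamma_m<1$ if $(1+\beta)^m<1+\beta/(am)$.
\end{lemma}
\begin{proof}
The symmetric matrix $(\min(i,j))$ has the positive eigenvector $\sin(i\pi/(2m+1))$, with eigenvalue $1/(4\sin^2(\pi/(4m+2)))$. The matrix $(\one\{j<i\})$ is nonnegative and has operator norm at most $m-1$. This gives the first claim. The matrix $(u+\beta\one\{j<i\})$ has Perron eigenvalue $g$ given by $(1+\beta/g)^m=1+\beta/u$, with eigenvector $(1+\beta/g)^i$. The matrix $A$ lies entrywise between the cases $u=a$ and $u=am$.
\end{proof}

\section{How large jobs slow down small jobs}
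This section bounds the performance of every policy in a given mode. There are two steps. Blocking the spare capacity harms a constant fraction of the arrivals, and a policy with a light slowdown tail is forced to block it regularly.

\head{Overload:}
Let $\mathcal F_u$ be generated by the policy's private randomness and by the jobs that arrive before time $u$, including all their straggling factors. Later jobs are independent of $\mathcal F_u$.

\begin{lemma}\label{le:over}
There is $\epsilon>0$ such that the following holds for all large $y$ and every policy. Let $E_u\in\mathcal F_u$ be a measurable family of events on which jobs that arrived before $u$ hold at least $m\nu$ slots throughout $[u,u+y]$. Then
\[
G(\epsilon y)\ge\epsilon\,\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\Pr\{E_u\}\,du .
\]
\end{lemma}
\begin{proof}
Put $n=c-m\nu$ and $D=y/2$. Since $\rho(n)>1$, we can choose $\eta\in(0,1]$ with $\rho(n)\ge1+3\eta$. Choose $R$ with $\Pr\{B\le R\}>0$ and $\lambda\E[B(1+Y);B(1+Y)>R]\le\eta$. Let $N_u$ count the jobs of size at most $R$ that arrive in $[u,u+D)$ and are unfinished at time $u+(1+\eta)D$. Each has slowdown above $\eta D/R$. We claim that $\E[N_u\mid E_u]\gtrsim D$ whenever $\Pr\{E_u\}>0$, with a constant independent of the policy.

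If $n<\nu$, no new wide job can start in $[u,u+y]$, and the claim follows. Otherwise, we build a schedule on $n$ slots for the jobs of an interval of length $D$. Assign them uniform arrival times in $[u,u+D)$. Simulate the earlier jobs and the policy's randomness conditionally on $E_u$, and simulate the later jobs independently. Follow the policy's decisions on the given jobs for time $(1+\eta)D$, which needs at most $n$ slots. Then clean up. By \eqref{eq:clean},
\[
(1+3\eta)D\le M_n(D)\le(1+\eta)D+R\,\E[N_u\mid E_u]+\eta D,
\]
which proves the claim.

Now integrate $\E[N_u]\gtrsim D\Pr\{E_u\}$ over $u\in[0,\tau]$. Each job is counted for a set of times $u$ of measure at most $D$. Dividing by $D\tau$ gives the lemma.
\end{proof}

\head{Chains of large jobs:}
Let $E_i(u,y)\in\mathcal F_u$ be the event that at least $i$ wide jobs have a start time $\sigma<u$ with $\sigma+B>u+y$. Define
\[
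P_i(y)=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\Pr\{E_i(u,y)\}\,du ,
\]
so that $P_0\equiv1$. Lemma~\ref{le:over} gives $G(\epsilon y)\ge\epsilon P_m(y)$ for large $y$. Let $q(z)=\Pr\{K=k_{\max},\,2z<B\le4z\}$. Then $q(z)\gtrsim z^{-\beta}$ for large $z$.

\begin{lemma}\label{le:chain}
For every policy, $i\ge0$ and $y,z>0$,
\[
P_{i+1}(z)\ge\frac{\lambda z}{c}\Big(q(z)P_i(y)-G\big(y/(4z)\big)\Big).
\]
\end{lemma}
\begin{proof}
Consider the wide jobs of size in $(2z,4z]$ that arrive at a time $u$ at which $E_i(u,y)$ holds. By the Mecke formula, their lower long-run rate is $\lambda q(z)P_i(y)$. Discard those with slowdown above $y/(4z)$, whose upper rate is at most $\lambda G(y/(4z))$.

A remaining job completes by $u+y$, so its start time $\sigma$ satisfies $\sigma+2z<\sigma+B\le u+y$. For every $u'\in(\sigma,\sigma+z)$, this job and the $i$ earlier ones make $E_{i+1}(u',z)$ true. The job holds a slot throughout this interval, so no time lies in more than $c$ such intervals.
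\end{proof}

Taking $i=0$ and $y\to\infty$ shows that every stable policy has
\begin{equation}\label{eq:first}
P_1(z)\gtrsim z^{-a}\quad\text{for large }z .
\end{equation}

\begin{theorem}\label{th:conv}
In every mode, no policy has $G(x)=o(x^{-\Gamma_m})$.
\end{theorem}
\begin{proof}
If $m=0$, Lemma~\ref{le:over} shows that no policy is stable. Let $m\ge1$ and suppose $G(x)=o(x^{-\Gamma_m})$. Put $y_i=t^{s_i}$. We show by induction that $P_i(y_i)\gtrsim t^{-a\bar s_i}$ for large $t$. The case $i=1$ is \eqref{eq:first}. If the bound holds for some $i<m$, then \eqref{eq:eig} gives
\[
q(y_{i+1})P_i(y_i)\gtrsim t^{-\beta s_{i+1}-a\bar s_i}=(y_i/y_{i+1})^{-\Gamma_m}.
\]
The term $G(y_i/(4y_{i+1}))$ is of smaller order. Lemma~\ref{le:chain} therefore yields $P_{i+1}(y_{i+1})\gtrsim t^{s_{i+1}-\beta s_{i+1}-a\bar s_i}=t^{-a\bar s_{i+1}}$.

Finally, Lemma~\ref{le:over} and the case $i=m$ of \eqref{eq:eig} give $G(\epsilon y_m)\gtrsim t^{-a\bar s_m}=y_m^{-\Gamma_m}$. This contradicts the assumption.
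\end{proof}

\section{Scheduling large jobs with patience}
The proof above suggests a policy: hold each large job back for as long as its slowdown allows, before letting it block more slots. In this section $m\ge1$.

\head{The policy:}
Divide the cluster into $m$ \emph{stations}. Stations $1,\dots,m-1$ are \emph{lanes} of $\nu$ slots each. Station $m$ is the \emph{base}, with $n=c-(m-1)\nu$ slots. By the definition of $m$ and non-criticality, $\rho(n)<1$ and $n\ge\nu$. Each station serves its customers one at a time in order of entry, and it is \emph{busy} whenever it has a customer. Given a threshold $d$ and patience functions $\omega_i(b)\in(0,\infty]$, jobs are routed as follows.
\begin{itemize}
\item A \emph{large} job ($B>d$) enters station $1$. If it has waited for time $\omega_i(B)$ at lane $i$ without starting, it moves to station $i+1$. Wherever it starts, it is run solo.
\item The \emph{small} jobs ($B\le d$) that arrive in a period $[j\Delta,(j+1)\Delta)$ form a batch. The batch enters the base as one customer at the end of the period.
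\end{itemize}

To serve batches, choose $\Delta$ and a schedule on $n$ slots that completes one period's jobs in a time $T$ with $\E[T]<\Delta$. Apply it to the batch together with an independent, simulated set of large jobs for that period, whose slots stay idle. If the schedule has not ended by a time $R$, clean up the real jobs. The batch service times are then i.i.d.\ copies of a variable $X_0$, independent of the real large jobs. With the sum taken over real and simulated jobs,
\[
\E[X_0]\le\E[T]+\E\Big[\sum\nolimits_jB_j(1+Y_j);\ T>R\Big].
\]
The right side does not depend on $d$ and is below $\Delta$ for large $R$. Fix such an $R$, and then fix $d$ so large that
\[
\varrho:=\E[X_0]/\Delta+\lambda\E[X;B>d]<1 .
\]
We also have $X_0\le R+d\sum_j(1+Y_j)$, summed over the Poisson number of jobs in the batch. So $X_0$ has every moment that $Y$ has.

\head{Long busy periods:}
Let $F_i(z)$ be the supremum over $t$ of the probability that station $i$ is busy throughout $(t-z,t)$. Set $F_i(\infty)=0$, and read $F_0(\omega_0(B))$ as $1$.

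The analysis rests on one observation. A large job has no effect on other customers until it starts, and the time at which it would enter station $i$ depends only on its arrival time and size. If an added job waits for time $z$ at station $i$, then in the system \emph{without} it, that station is busy throughout a prescribed interval of length $z$. Given the added job's arrival time, size and factors, this has probability at most $F_i(z)$.

\begin{lemma}\label{le:busy}
Let $\gamma>0$ and $\E[Y^{\gamma+1}]<\infty$. There is $\delta>0$ such that, for $1\le i\le m$ and $z>0$,
\begin{equation}\label{eq:rec}
F_i(z)\lesssim z^{-\gamma}+\E\big[X\,F_{i-1}(\omega_{i-1}(B));\ X>\delta z\big].
\end{equation}
Furthermore, with $x'=x/(m+2)$,
\begin{equation}\label{eq:G}
G(x)\lesssim x^{-\gamma}+F_m(x')+\sum_{i<m}\E\big[F_i(x'B);\ \omega_i(B)>x'B\big].
\end{equation}
Neither $\delta$ nor the constants depend on the patience functions.
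\end{lemma}
\begin{proof}
It suffices to treat large $z$ and $x$. Fix $r\in(\varrho,1)$. Suppose station $i$ is busy throughout $(t-z,t)$, in a busy period that began at time $t-u$. Pick $v\in\{zr^{-j}:j\ge1\}$ with $rv\le u<v$. The customers that entered during $[t-v,t]$ have total service time at least $rv$. So either (i) one of them has service time above $\delta v$, or (ii) those with service time at most $\delta v$ have total at least $rv$.

By the Mecke formula and the observation above, (i) has probability at most
\[
(v/\Delta+1)\Pr\{X_0>\delta v\}+\lambda v\,\E\big[F_{i-1}(\omega_{i-1}(B));\ X>\delta v\big].
\]
The first term is $O(v^{-\gamma})$. On our geometric grid, $\sum_v v\one\{X>\delta v\}\lesssim X\one\{X>\delta z\}$. Summing over the grid thus gives the right side of \eqref{eq:rec}.

For (ii) we use the Fuk--Nagaev truncation method \cite{Nag}. Consider all batches released in $[t-v,t]$, and all large jobs that would enter station $i$ in that interval if no earlier lane served them. There are at most $v/\Delta+1$ such batches. The marks $(B,Y)$ of the large jobs form an independent Poisson process, with intensity at most $\lambda v$ times their law on $\{B>d\}$. Let $W$ be the sum of those service times that are at most $\delta v$.

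Fix $0<\eta<\min(1,a,\gamma)$, so that $X$ and $X_0$ have finite moments of order $1+\eta$. Put $\phi=\eta\ln(\delta v)/(2\delta v)$. The inequality $e^w-1\le w+w^{1+\eta}e^w$ for $w\ge0$ gives
\[
e^{\phi\xi}-1\le\phi\big(\xi+\phi^\eta(\delta v)^{\eta/2}\xi^{1+\eta}\big),\qquad 0\le\xi\le\delta v .
\]
Since $\phi^\eta(\delta v)^{\eta/2}\to0$, we get $\ln\E[e^{\phi W}]\le\phi v(\varrho+o(1))$. Hence, for large $v$,
\[
\Pr\{W\ge rv\}\le e^{-\phi v(r-\varrho)/2}=(\delta v)^{-\eta(r-\varrho)/(4\delta)} .
\]
This is $O(v^{-\gamma})$ if $\delta$ is small enough. Summing over the grid proves \eqref{eq:rec}.

A large job with slowdown above $x$ has $Y>x'$, or waits longer than $x'B$ at some station. At lane $i$, the latter requires $\omega_i(B)>x'B$. The observation bounds these probabilities by the terms of \eqref{eq:G}.

A small job with slowdown above $x$ belongs to a batch that waits longer than $x'$ or has $X_0>x'$. The wait of a batch is independent of the number $N$ of jobs in it, and exceeds $x'$ with probability at most $F_m(x')$. By H\"older's inequality, $\E[N;X_0>x']\lesssim\Pr\{X_0>x'\}^{\gamma/(\gamma+1)}\lesssim x^{-\gamma}$. This proves \eqref{eq:G}. In fact, its right side bounds the expected number of jobs with slowdown above $x$ in each single period.
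\end{proof}

\head{Choosing the patience:}
We call the policy $\mathrm{Patient\textnormal{-}large}$ when
\[
\omega_i(b)=b^{\theta_i},\qquad \theta_i=s_i/s_{i+1}>1,\qquad 1\le i<m .
\]
For example, if $\beta=3$ and $m=2$, then $\Gamma_2=3+\sqrt{11}$ and $\theta_1\approx2.16$. Put $h_i=a\bar s_i/s_i$. The definitions and \eqref{eq:eig} give, for $i<m$,
\begin{equation}\label{eq:h}
h_1=a,\qquad h_{i+1}=a+\theta_ih_i,\qquad h_m=\Gamma_m,\qquad h_i+\frac{h_i+\beta}{\theta_i-1}=\Gamma_m .
\end{equation}
We need one moment bound. If $\zeta\ge0$ and $0\le g\le a+\zeta$, then $\E[B^{1-\zeta};B>v]\lesssim v^{-g}$ for all $v>0$. Conditioning on $Y$ gives
\begin{equation}\label{eq:mom}
\E[XB^{-\zeta};\ X>\delta z]\lesssim z^{-g}\,\E[Y^{1+g}] .
\end{equation}

\begin{theorem}\label{th:ach}
Let $m\ge1$. In Free and Gang mode, for every law of $S$, $\mathrm{Patient\textnormal{-}large}$ has $G(x)=O(x^{-\Gamma_m})$. The optimal slowdown tail exponent is therefore exactly $\Gamma_m$. In Coded-$p$ mode, the policy has $G(x)=O(x^{-\gamma})$ whenever $0<\gamma\le\Gamma_m$ and $\gamma<\alpha(p+1)-1$.
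\end{theorem}
\begin{proof}
Take $\gamma=\Gamma_m$ in the first two modes. In all cases $\E[Y^{\gamma+1}]<\infty$. Put $g_i=\min(h_i,\gamma)$. We claim that $F_i(z)\lesssim z^{-g_i}$. For $i=1$, use \eqref{eq:rec} and \eqref{eq:mom} with $\zeta=0$. For the step from $i$ to $i+1$, use them with $\zeta=\theta_ig_i$ and $g=g_{i+1}$. This is allowed because $g_{i+1}\le a+\theta_ig_i$, by \eqref{eq:h} and $\theta_i>1$.

Now apply \eqref{eq:G}. Since $g_m=\gamma$, the base contributes $O(x^{-\gamma})$. So does every lane with $h_i\ge\gamma$. A lane with $h_i<\gamma$ contributes at most a constant times
\[
x^{-h_i}\,\E\big[B^{-h_i};\ B^{\theta_i-1}>x'\big]\lesssim x^{-h_i-(h_i+\beta)/(\theta_i-1)}=x^{-\Gamma_m}.
\]
Optimality follows from Theorem~\ref{th:conv}.
\end{proof}

The approximation in \cite{AS} gives an infinite mean delay when $\beta\le2$. The exponent shows how little spare capacity is needed for a finite mean slowdown.

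\begin{corollary}\label{co:mean}
In Free and Gang mode, a finite mean slowdown is achievable if $\Gamma_m>1$ and impossible if $\Gamma_m<1$. As $\beta\downarrow1$, the least $m$ that suffices is $(1+o(1))\log_2(1/(\beta-1))$.
\end{corollary}
\begin{proof}
The bound of Theorem~\ref{th:ach} holds uniformly over periods, so it can be integrated over $x$ when $\Gamma_m>1$. A finite mean implies $G(x)=O(1/x)$, which Theorem~\ref{th:conv} excludes when $\Gamma_m<1$. The asymptotics follow from the last part of Lemma~\ref{le:gamma}.
\end{proof}

\head{A single slowdown target:}
Theorem~\ref{th:ach} concerns one policy that must do well at every $x$. An operator may instead have one target $x$ and tune the policy to it. Let $G^*(x)$ be the infimum of $G(x)$ over stable policies.

\begin{theorem}\label{th:slo}
In Free and Gang mode with $m\ge1$, we have $G^*(x)=x^{-\Lambda_m+o(1)}$, where
\[
\Lambda_m=\max_{0\le l<m}L_l,\qquad L_l=\beta l+(\beta-1)\sum_{j=l+1}^m j .
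\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Put $y_i=(Cx)^{m+1-i}$ with $C=\max(4,1/\epsilon)$. Suppose a stable policy has $G(x)\le\eta x^{-\Lambda_m}$, with $x$ large. The constants in Lemmas~\ref{le:over} and~\ref{le:chain} and in \eqref{eq:first} do not depend on the policy. We show that $P_i(y_i)\gtrsim(y_1\cdots y_i)^{-a}$ if $\eta$ is small enough. The case $i=1$ is \eqref{eq:first}. Given case $i<m$, we have $q(y_{i+1})P_i(y_i)\gtrsim x^{-L_{m-i}}\ge x^{-\Lambda_m}$. For small $\eta$ this product is at least $2G(x)$, and Lemma~\ref{le:chain} gives case $i+1$. Lemma~\ref{le:over} then yields $G(x)\gtrsim x^{-L_0}\ge x^{-\Lambda_m}$, a contradiction for small $\eta$.

\emph{Upper bound.} Lemma~\ref{le:busy} is available for every $\gamma$. Suppose $\omega_i(b)\ge x'b$ for all $i$. Induction with \eqref{eq:rec} and \eqref{eq:mom}, for large $\gamma$, gives
\begin{equation}\label{eq:sloF}
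F_i(z)\lesssim z^{-ai}x^{-ai(i-1)/2},\qquad z\ge x' .
\end{equation}
In particular $F_i(z)\to0$ as $z\to\infty$, so such a policy is stable by \eqref{eq:G}. If $\omega_i(b)=x'b$ for all $i$, the sum in \eqref{eq:G} vanishes and $G(x)\lesssim x^{-L_0}$.

Now fix $1\le l<m$ and $\eta\in(0,1)$. Put $i=m-l$ and $z_j=x^{l+1-j-\eta2^{-j}}$ for $0\le j\le l$. Keep the patience $x'b$, except that $\omega_i(b)=\infty$ when $x'b\ge z_0$. By \eqref{eq:sloF}, the only nonzero term in the sum in \eqref{eq:G} is
\[
\E[F_i(x'B);\ x'B\ge z_0]\lesssim x^{-ai(i+1)/2-(l-\eta)(\beta+ai)}=x^{-L_l+\eta(\beta+ai)} .
\]
Call a quantity negligible if it decays faster than every power of $x$. We show by induction on $j=0,\dots,l-1$ that $F_{i+j+1}(z_{j+1})$ is negligible, using \eqref{eq:rec}. If $x'B\ge z_j$, the factor $F_{i+j}(\omega_{i+j}(B))$ is zero for $j=0$ and negligible for $j>0$. If $x'B<z_j$, then $X>\delta z_{j+1}$ forces $Y\gtrsim x^{\eta2^{-j-1}}$. That case contributes negligibly because $Y$ has all moments. This completes the induction.

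Since $z_l\le x'$ for large $x$, the term $F_m(x')$ is negligible. Letting $\eta\to0$ and choosing the best $l$ finishes the proof.
\end{proof}

Table~\ref{tb} compares the exponents. Since $\Lambda_m\sim(\beta-1)m^2/2$, the ratio $\Gamma_m/\Lambda_m$ tends to $8/\pi^2$. This is the asymptotic price of serving all targets with one policy.

\begin{table}[h]
\centering
\caption{Slowdown tail exponents for $\beta=3$, the value simulated in \cite{AS}.}
\label{tb}
\begin{tabular}{lcccccc}
\toprule
Spare capacity $m$ & 1 & 2 & 3 & 4 & 5 & 10\\
\midrule
FIFO, at most $(\beta-1)m$ & 2 & 4 & 6 & 8 & 10 & 20\\
Optimal, $\Gamma_m$ & 2 & 6.3 & 12.3 & 20.0 & 29.3 & 100.2\\
Optimal for one target, $\Lambda_m$ & 2 & 7 & 13 & 21 & 31 & 111\\
\bottomrule
\end{tabular}
\end{table}

\section{Redundancy versus straggler relaunch}
In Free and Gang mode, $\mathrm{Patient\textnormal{-}large}$ reorders jobs and relaunches stragglers, but gives large jobs no redundancy. We now show that quadratic growth needs both reordering and relaunch. A policy is FIFO if the jobs that it starts are started in order of arrival. Part (i) below adapts the blocking mechanism of \cite{SV,FK} to policies that may code and relaunch.

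\begin{theorem}\label{th:lin}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] In every mode, no FIFO policy has $G(x)=o(x^{-(\beta-1)m})$.
\item[(ii)] In Free mode with $\Pr\{S>y\}=y^{-\alpha}$, no policy that never cancels a task of an unfinished job has $G(x)=o(x^{-\alpha(m-1)-\beta})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that the policy is stable. Fix $R$ with $\Pr\{B\le R\}>0$, and put $\eta=\lambda\Pr\{B\le R\}/4$. Let $H_u$ be the event that at least $m$ wide jobs of size above $4y$ arrive in $(u-y,u)$, and at least $\eta y$ jobs of size at most $R$ arrive in $(u,u+y/2)$. For large $y$ and $u\ge y$, we have $\Pr\{H_u\}\gtrsim y^{-am}$. On $H_u$, consider the first $m$ of these wide jobs. There are three cases.

If all start before $u+y$, then $E_m(u+y,y)$ holds. By Lemma~\ref{le:over}, the time-averaged probability of this is at most $G(\epsilon y)/\epsilon$. If one starts at or after $u+y$, then at least $\eta y$ jobs arriving in $(u,u+y/2)$ have slowdown above $y/(2R)$. By Markov's inequality, the time-averaged probability of this is $O(G(y/(2R)))$. The case in which one never starts has time-averaged probability zero, by stability. Hence $G(\epsilon y)+G(y/(2R))\gtrsim y^{-am}$.

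(ii) Put $\gamma=\alpha(m-1)+\beta$ and suppose $G(x)=o(x^{-\gamma})$. Call a job \emph{unlucky} if $2y<B\le4y$ and its first $m-1$ straggling factors exceed $2y$. For large $y$, unlucky jobs with slowdown at most $y$ arrive at a rate $\gtrsim y^{-\gamma}$. None of the first $m-1$ tasks of such a job finishes in time. So the job has an $m$th launch, at a time $\sigma'$ at most $yB$ after its arrival.

For any unlucky job with such a launch, no task finishes before $\sigma'+B$. Its first $m$ tasks therefore hold their slots until then. Let $E_u\in\mathcal F_u$ be the event that such a launch occurred in $(u-y,u)$. On $E_u$, at least $m$ slots are held throughout $[u,u+y]$. At most $c$ of the intervals $(\sigma',\sigma'+y)$ overlap, so the time average of $\Pr\{E_u\}$ is $\gtrsim y^{1-\gamma}$. Lemma~\ref{le:over} gives $G(\epsilon y)\gtrsim y^{1-\gamma}$, a contradiction.
\end{proof}

By (i), a FIFO policy needs $m\ge1/(\beta-1)$ for a finite mean slowdown. As $\beta\downarrow1$, this is exponentially more than Corollary~\ref{co:mean} requires. For $\beta=1.1$, FIFO needs $m\ge10$, whereas $\Gamma_3>1$.

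\head{How much redundancy?}
We return to the decision studied in \cite{AS}. The scheduler picks the number of parity tasks when a job starts, using any available information, and does not relaunch. These are the Coded-$0$ policies. More parity protects a job from its own stragglers, but it also widens the large jobs that block the cluster.

Let $m_p$ be the spare capacity in Coded-$p$ mode. Let $\gamma_{\mathrm{code}}$ be the supremum of the $\gamma\ge0$ for which some Coded-$0$ policy has $G(x)=O(x^{-\gamma})$.

\begin{theorem}\label{th:code}
If $S$ is Pareto with index $\alpha>1$, then
\[
\max_{p\ge0}\min\{\Gamma_{m_p},\ \alpha(p+1)-1\}\ \le\ \gamma_{\mathrm{code}}\ \le\ \max_{p\ge0}\min\{\Gamma_{m_p},\ \alpha(p+1)\}.
\]
If $\lambda$ and the job distribution are fixed and $c\to\infty$, then
\[
\gamma_{\mathrm{code}}\sim\Big(\frac{4(\beta-1)\alpha^2}{\pi^2}\Big)^{1/3}c^{2/3}.
\]
$\mathrm{Patient\textnormal{-}large}$ attains this to first order in Coded-$p$ mode with $p\sim(4(\beta-1)c^2/(\pi^2\alpha))^{1/3}$. In the same limit, FIFO Coded-$0$ policies have exponent at most $(1+o(1))\sqrt{\alpha(\beta-1)c}$.
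\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:ach}. For the upper bound, let a policy have $G(x)=O(x^{-\gamma})$ with $\gamma>0$. Choose the integer $p\ge0$ with $\alpha p<\gamma\le\alpha(p+1)$.

A job started with fewer than $K+p$ tasks has slowdown above $x$ with conditional probability at least $x^{-\alpha p}$, since its factors are unknown when it starts. Because $\alpha p<\gamma$, such jobs have long-run frequency zero. Modify the policy so that it only simulates these jobs, leaving their slots idle and never starting them. The result is a Coded-$p$ policy with the same $G$. Theorem~\ref{th:conv} gives $\gamma\le\Gamma_{m_p}$. The modification preserves FIFO order, so for a FIFO policy Theorem~\ref{th:lin}(i) also gives $\gamma\le am_p$.

For the asymptotics, note first that $m_p\le c/\nu$ with $\nu=k_{\max}+p$. Splitting the jobs at random among $j$ groups of $\nu$ slots and running them solo gives
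\[
\rho(j\nu)\le\lambda\E[X]/j\le\lambda k_{\max}\E[B]\E[S]/j .
\]
Thus $m_p=c/(k_{\max}+p)-O(1)$ uniformly in $p$. By Lemma~\ref{le:gamma}, both bounds are maximized to first order when $\alpha p=4a(c/p)^2/\pi^2$. The FIFO bound is maximized to first order when $\alpha p=ac/p$.
\end{proof}

Up-front coding is more limited when the arrival rate grows with the cluster. A Coded-$p$ job uses slot time at least $(p+1)B$, so $m_p\ge1$ forces $p+1\le c/(\lambda\E[B])$. Hence $\gamma_{\mathrm{code}}\le\alpha c/(\lambda\E[B])$. At a fixed load per slot $\rho_*/c<1$, the exponent of up-front coding therefore stays bounded, while the optimum with relaunch grows as $c^2$. This does not conflict with the simulations of \cite{AS}, which favor coding at moderate load on the basis of averages.

\section{On the limits of the model and the results}
\noindent\textbf{Model:}
The converse relies on the rule that tasks are not evicted before they are overdue. It does not apply to clusters that preempt freely. The policy needs the job sizes, the arrival rate and the distributions. As in \cite{AS}, straggling does not depend on the load, and cancellation is instantaneous. The theorems concern $x\to\infty$ under an untruncated size distribution. We have not optimized the constants, and batching and reserved lanes may increase the average slowdown considerably.

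\head{Remaining gaps:}
We have not treated critical arrival rates, or the finiteness of the mean when $\Gamma_m=1$. For adaptive redundancy without relaunch we prove only the upper bound on the exponent in Theorem~\ref{th:lin}(ii). For up-front coding, the bounds of Theorem~\ref{th:code} may differ by up to one.

\section{Conclusion}
We found the optimal slowdown tail exponent of a non-preemptive Master-Worker cluster with known power-law job sizes, at every non-critical sustainable load. It is the Perron eigenvalue of \eqref{eq:matrix} and grows quadratically with the spare capacity. One eigenvector describes both the chain of large jobs that no scheduler can avoid and the waiting limits of the optimal policy. The result makes precise the observation of \cite{AS} that large jobs should hold few slots. It also shows that they should be made to wait and, under Pareto variability with enough spare capacity, that relaunch achieves a lighter slowdown tail than redundancy alone.

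\end{document}
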